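\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\allowdisplaybreaks

\title{Bandwidth Counts Latent Classes: Nearly Matching Bounds on the\\ Optimal Loss of KME-CLIP with Unrestricted Point Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KME-CLIP scores an image and a caption by the logarithm of a Gaussian-kernel inner product between two weighted point sets on the unit sphere. We study the best population contrastive loss it can reach at a given bandwidth $\sigma$ when the encoders and point-set sizes are unrestricted. Put $\lambda=1/\sigma^2$ and $\kappa=(1+\sqrt2)/2<1.21$. For every distribution with finite mutual information, and up to any fixed additive error, this loss lies between the losses of the best latent class models with $e^{(1-o(1))\lambda}$ and $e^{(\kappa+o(1))\lambda}$ classes. The first comparison uses embedding dimension at least $\lambda^2$. The second holds in every dimension and also covers CLIP. Its proof builds positive kernel features from stochastic localization. We do not determine the best exponent, but show that it is at least $1.108$. For long i.i.d.\ blocks from a finite source and unrestricted dimension, the critical value of $1/\sigma^2$ per symbol is therefore Wyner's common information, up to the factor $\kappa$. CLIP has no comparable guarantee: on a topic mixture model it needs an exponentially larger dimension and inverse temperature.
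\end{abstract}

\section{Introduction}

Contrastive models such as CLIP \citep{radford} are trained toward a similarity equal to the pointwise mutual information (PMI) of two modalities. \citet{yoshida} observed that $\exp(\mathrm{PMI})$ is an inner product of nonnegative functions whenever the modalities are conditionally independent given a latent variable. They designed KME-CLIP around this linear structure. They proved that it approaches the optimal loss if the latent variable is regular, the point sets are large and the bandwidth is small enough.

That theorem leaves open which distributions the model can fit at a given bandwidth. As its authors remark, every distribution has some latent variable with conditional independence, so the assumption has content only if the latent variable is simple. Lipschitz regularity is one sufficient notion of simplicity, but no necessary one was given. Universality does not separate the model from CLIP either, because CLIP is also universal when its dimension and temperature are free \citep{stuart}.

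In this paper, we show that the relevant notion is the number of latent classes, and that the inverse squared bandwidth $\lambda=1/\sigma^2$ acts as its logarithm. The harder direction is the converse. A model may use arbitrarily many points in arbitrarily high dimension, and we must replace it by a number of classes that depends only on $\lambda$ and the accuracy.

All results concern the population loss with unrestricted encoders. We make the following contributions.
\begin{enumerate}
\item For every distribution with finite mutual information, KME-CLIP with unrestricted point sets in dimension $d\ge\lambda^2$ matches the best model with about $e^{\lambda}$ latent classes. In no dimension does it do appreciably better than the best model with about $e^{\kappa\lambda}$ classes, where $\kappa=(1+\sqrt2)/2$ (Theorem~\ref{thm:main}). The exponent cannot be lowered below $1.108$ (Theorem~\ref{thm:gap}).
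\item Any KME-CLIP or CLIP model with excess loss $\epsilon$ yields a latent variable $Z$ with $I(X;Y|Z)\le\epsilon$ and $I(X,Y;Z)\le\kappa\lambda$ (Theorem~\ref{thm:latent}). For i.i.d.\ finite sources, this ties the bandwidth to Wyner's common information (Corollary~\ref{cor:wyner}).
\item On a topic mixture model, CLIP needs exponentially larger dimension and inverse temperature than KME-CLIP (Section~\ref{sec:clip}). We also find the exact asymptotic loss of the best kernel with nonnegative features on i.i.d.\ finite sources, and show that low rank of $\exp(\mathrm{PMI})$ does not by itself give a moderate bandwidth (Section~\ref{sec:kernel}).
\end{enumerate}

\section{Preliminaries}

\subsection{Contrastive loss and KME-CLIP}

Let $(X,Y)\sim p$ take values in standard Borel spaces, with $I:=I(X;Y)<\infty$, and let $p_0=p_X\otimes p_Y$. Logarithms are natural, $D$ is the Kullback--Leibler divergence, and $C_0$ denotes a universal constant that may change between statements.

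For a similarity $S$, let $a(x)=\log\int e^{S(x,\cdot)}\dd p_Y$ and $b(y)=\log\int e^{S(\cdot,y)}\dd p_X$, both assumed finite. The population contrastive loss is
\[
L_S=-\tfrac12\E_p[S-a]-\tfrac12\E_p[S-b].
\]
Its infimum is $-I$, and we call $L_S+I$ the \emph{excess loss}. It satisfies
\begin{equation}\label{eq:excess}
L_S+I=\tfrac12D(p\,\|\,e^{S-a}p_0)+\tfrac12D(p\,\|\,e^{S-b}p_0).
\end{equation}
For bounded $S$, Jensen's inequality gives
\begin{equation}\label{eq:dv}
-L_S\ge G(S):=\E_pS-\log\E_{p_0}e^S.
\end{equation}

Let $k_\sigma(u,v)=\exp(-|u-v|^2/2\sigma^2)$. A \emph{KME-CLIP similarity} has the form
\begin{equation}\label{eq:kme}
S(x,y)=\log\sum_{i=1}^{m_X}\sum_{j=1}^{m_Y}w_i(x)\,w'_j(y)\,k_\sigma\bigl(f_i(x),g_j(y)\bigr).
\end{equation}
The weights $w_i,w'_j$ are positive measurable functions, and the encoders $f_i,g_j$ are measurable maps into the unit sphere of $\R^d$, $d\ge2$. Up to an additive constant, CLIP at temperature $\tau$ is the case of one point, unit weights and $\sigma^2=\tau$ \citep[Proposition~2]{yoshida}.

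We write $\lambda=1/\sigma^2$. Let $\cE(d,\lambda)$ be the infimum of the excess loss of \eqref{eq:kme} over all point-set sizes, weights and encoders. Let $\bar k$ be the mean of $k_\sigma$ over two independent uniform points of the sphere. Appendix~\ref{app:aux} shows that
\begin{equation}\label{eq:kbar}
\bar k\le e^{-\lambda+\lambda^2/(2d)},\qquad\text{and}\qquad \bar k\le\sqrt d\,(d/\lambda)^{(d-1)/2}\quad\text{for }d\ge3 .
\end{equation}

\subsection{Latent class models and common information}

A \emph{latent class model} with $N$ classes is a mixture of $N$ product distributions. Its optimal error is
\begin{equation}\label{eq:delta}
\Delta(N):=\inf_{q\text{ with at most }N\text{ classes}}D(p\|q)=\inf_{Z\text{ with at most }N\text{ values}}I(X;Y|Z).
\end{equation}
The equality is recalled in Appendix~\ref{app:aux}. We allow real $N$ and set $\Delta(N)=I$ for $N<1$.

The common information of \citet{wyner} is $C_W=\inf\{I(X,Y;Z):I(X;Y|Z)=0\}$. It is at least $I$ and can be arbitrarily larger. Its relaxed form is the curve
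\[
\Gamma(R)=\inf\{I(X;Y|Z):I(X,Y;Z)\le R\};
\]
see also \citet{sula}. For finite alphabets, finite-valued $Z$ attain these infima. The curve is then convex, continuous and nonincreasing, and it vanishes exactly when $R\ge C_W$.

\section{Localized positive features}

\subsection{Key insight: a moving center gives two families of features}\label{sec:insight}

Suppose that the kernel in \eqref{eq:kme} is replaced by $\sum_{z\le N}F_z(u)F_z(v)$ with $F_z\ge0$. Then $e^Sp_0$ is proportional to a model with $N$ classes, whatever the point-set sizes are. To preserve the loss, the new kernel need not be accurate. It must rarely underestimate the old one, and its total mass must not be much larger.

Rescale the points so that the kernel is $k_1$. Let $B_t$ be a Brownian motion in $\R^d$ and let $c_t$ be a bounded adapted process, which we call the center. Define
\begin{align}
\chi(u)&=\exp\Bigl(\int_0^1\ip{u-c_s,\mathrm dB_s}-\int_0^1|u-c_s|^2\dd s\Bigr),\label{eq:chi}\\
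\phi_t(u)&=\exp\Bigl(\sqrt2\int_0^t\ip{u-c_s,\mathrm dB_s}-\int_0^t|u-c_s|^2\dd s\Bigr).\label{eq:phi}
\end{align}
For every choice of center, $\E[\chi(u)\chi(v)]=k_1(u,v)$. Given a probability measure $\alpha$, we take $c_t$ to be the barycenter of $\phi_t\alpha$. Then $\phi_t\alpha$ is the stochastic localization of $\alpha$ \citep{eldan,leevempala}. It has total mass one at all times, so the mass of the second family is under control.

Fix a pair $u,v$. If the center stays near their midpoint, then $\chi(u)\chi(v)$ fluctuates little and few samples suffice. If it does not, then the paths that dominate the expectation make $\phi_t(u)\phi_t(v)$ very large at an earlier time. The second family then covers the pair even when it is given a tiny weight. Balancing the two cases gives the following result.

\begin{proposition}[Localized features]\label{prop:features}
Let $\lambda\ge1$ and $0<\delta<1/4$. Let $\alpha$ be a probability measure on the ball $\mathbb B=\{u\in\R^d:|u|\le2\sqrt\lambda\}$. There are random positive continuous functions $F_1,\dots,F_N$ on $\mathbb B$, with
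\[
\log N\le\kappa\lambda+C_0\sqrt{\lambda\log(1/\delta)}+C_0\log(\lambda/\delta),\qquad\kappa=\frac{1+\sqrt2}2,
\]
such that $\hat k(u,v)=\sum_zF_z(u)F_z(v)$ satisfies, for all $u,v\in\mathbb B$,
\begin{align}
\PP\bigl(\hat k(u,v)\ge(1-2\delta)k_1(u,v)\bigr)&\ge1-\delta,\label{eq:cover}\\
\E\int\hat k(u',v)\,\alpha(\mathrm du')&=\int k_1(u',v)\,\alpha(\mathrm du')+\delta e^{-\lambda}.\label{eq:mass}
\end{align}
\end{proposition}

We prove it in Appendix~\ref{app:features}.

\subsection{Comparison with existing constructions}

With $c_t=0$, the function $\chi$ is the positive random feature of \citet{performer}. At $u=v$ with $|u|^2=\lambda$, it gives a lognormal estimator with log-variance $4\lambda$, which needs about $e^{2\lambda}$ samples. Later constructions tune such features to reduce their variance \citep{chefs}. Recentering according to the data is the main idea of data-dependent hashing \citep{andoni}, and \citet{charikar} used it for Gaussian kernel density estimation. Our construction recenters continuously and uses the localization density itself as a feature.

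\section{Theory}\label{sec:theory}

\subsection{The optimal loss at a given bandwidth}

\paragraph{Two-sided comparison with latent class models.}
Our main theorem needs no latent-variable or smoothness assumption. The proofs for this section are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $I<\infty$, $d\ge2$, $\lambda\ge1$ and $0<\epsilon\le1$, and put $\ell=\log(2\lambda/\epsilon)$.
\begin{enumerate}
\item[(a)] For every integer $N\ge1$, $\ \cE(d,\lambda)\le\Delta(N)+\log(1+N\bar k)$. Point sets of size $N$ suffice for this bound.
\item[(b)] $\cE(d,\lambda)\ge\Delta(N_+)-\epsilon$, where $N_+=\exp(\kappa\lambda+C_0\sqrt{\lambda\ell}+C_0\ell)$.
\end{enumerate}
In particular, if $d\ge\lambda^2$, then
\[
\Delta\bigl(e^{\kappa\lambda+C_0\sqrt{\lambda\ell}+C_0\ell}\bigr)-\epsilon\ \le\ \cE(d,\lambda)\ \le\ \Delta\bigl(\tfrac\epsilon2e^{\lambda}\bigr)+\epsilon .
\]
\end{theorem}

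The comparison holds for each distribution separately and at every level of loss. If the data need substantially more than $e^{\kappa\lambda}$ classes, then more points, more dimensions and better encoders cannot compensate for the bandwidth.

\paragraph{Small loss implies a simple latent variable.}
When complexity is measured by information, the converse has no error terms.

\begin{theorem}\label{thm:latent}
Let $I<\infty$, and let $S$ be any similarity \eqref{eq:kme} in dimension $d$ with $\lambda=1/\sigma^2$. There is a random variable $Z$, jointly distributed with $(X,Y)\sim p$, such that
\[
I(X;Y|Z)\le L_S+I,\qquad I(X,Y;Z)\le\min\Bigl\{\kappa\lambda,\ \frac d2\log\Bigl(1+\frac{4\lambda}d\Bigr)\Bigr\}.
\]
\end{theorem}

The variable $Z$ is a noisy sum of one image point and one text point. In this approximate form, conditional independence given a simple latent variable is necessary for success. The same holds for CLIP, with $\lambda=1/\tau$.

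\paragraph{Common information.}
Let $\cE_n$ denote $\cE$ for a block of $n$ i.i.d.\ copies of $(X,Y)$.

\begin{corollary}\label{cor:wyner}
Let $p$ have finite alphabets and let $R>0$.
\begin{enumerate}
\item[(a)] If $d_n/n\to\infty$, then every limit point of $\cE_n(d_n,nR)/n$ lies in $[\Gamma(\kappa R),\Gamma(R)]$. Thus the excess loss is $o(n)$ when $R\ge C_W$, and of order $n$ when $R<C_W/\kappa$.
\item[(b)] If $d_n\to\infty$, $\lambda_n/d_n\to\infty$ and $\frac{d_n}{2n}\log(\lambda_n/d_n)\to R$, then $\cE_n(d_n,\lambda_n)/n\to\Gamma(R)$.
\end{enumerate}
\end{corollary}

\paragraph{How far the exponents can be improved.}
The exponent $1$ in Theorem~\ref{thm:main} cannot be increased. If $X=Y$ is uniform on $N$ values, then $\Delta(N)=0$, whereas $\cE(d,\lambda)\ge\log N-\lambda$ by \eqref{eq:J0} below. One might expect that $\kappa$ can be replaced by $1$. This is false even for CLIP.

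\begin{theorem}\label{thm:gap}
There is $\epsilon_0>0$ such that, for every sufficiently large $n$ and $\lambda=2n/3$, some distribution has the following properties. A CLIP similarity with $1/\tau=\lambda$ has excess loss at most $1/n$. Every $Z$ with $I(X;Y|Z)\le\epsilon_0$ satisfies $I(X,Y;Z)\ge1.108\,\lambda$.
\end{theorem}

The best constant in Theorems~\ref{thm:main}(b) and~\ref{thm:latent} therefore lies between $1.108$ and $1.208$.

\subsection{Theoretical comparison of CLIP and KME-CLIP}\label{sec:clip}

The converse applies to CLIP, but Theorem~\ref{thm:main}(a) does not. Consider a larger relative of the $2$-mixture model of \citet{yoshida}. A topic $Z$ is uniform on $[N]$. The lists $X\in[N]^{m_X}$ and $Y\in[N]^{m_Y}$ each contain $Z$ at an independent uniform position, and all other entries are independent and uniform.

\begin{proposition}\label{prop:clip}
In this model, let $N\ge m_X\ge m_Y$ and $N\ge2$. Then $I\ge\log(N/(m_Xm_Y))$, and the following hold.
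\begin{enumerate}
\item[(a)] KME-CLIP with point-set sizes $m_X,m_Y$ attains excess loss at most $\log(1+N\bar k)$.
\item[(b)] If $S(x,y)=\ip{g(x),h(y)}$ in any Hilbert space, then $-L_S\le\|g\|_{L^2}\|h\|_{L^2}/\sqrt{m_Xm_Y}$.
\item[(c)] If that space has dimension $d$, then $-L_S\le C_0\sqrt{d/m_X}\,\log N$, whatever the norms are.
\end{enumerate}
\end{proposition}

Take $m_X=m_Y=m$ and $N=m^3$. KME-CLIP has excess loss at most $1/m$ with $d=\lambda=\lceil8\log m\rceil$. To capture half of $I$, CLIP needs $1/\tau\ge\frac12m\log m$ in any dimension, and $d=\Omega(m)$ at any temperature. Unlike Theorem~6 of \citet{yoshida}, these bounds concern the loss itself and need neither a modality-gap condition nor $N>9^d$. Part~(b) also covers kernel similarities without the outer logarithm, such as WPSE \citep{uesaka}, in terms of their RKHS norms.

The gap appears at the model sizes used in practice. With $m_X=197$, $m_Y=77$ and $N=10^9$, we have $I>11$. KME-CLIP with $d=512$ and $\lambda=27$ loses less than $0.01$ nats. CLIP with $1/\tau\le100$ captures less than $0.82$ nats.

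\subsection{The choice of kernel}\label{sec:kernel}

Say that a kernel has \emph{nonnegative features} if $k(u,v)=\int F_uF_v\dd\gamma$ for some measure $\gamma$ and functions $F_u\ge0$. Let $\cE_n^+(\Lambda)$ be the optimal excess loss of \eqref{eq:kme} on i.i.d.\ blocks when $k_\sigma$ may be replaced by any such kernel, on any domain, with values in $[e^{-\Lambda},1]$. For this class the limit can be found exactly.

\begin{theorem}\label{thm:cp}
For finite alphabets and $R>0$,
\[
\lim_{n\to\infty}\frac{\cE_n^+(nR)}n=\min\{I(X;Y|Z):I(X;Z)+I(Y;Z)\le2R\}.
\]
The limit vanishes exactly when $R\ge(C_W+I)/2$.
\end{theorem}

Within this class, changing the kernel can thus at most halve the threshold in Corollary~\ref{cor:wyner}(a). Outside it, the difference can be exponential.

\begin{proposition}\label{prop:square}
For $n\ge2$, let $p$ have density $\ip{x,y}^2/n$ with respect to the uniform law on $\{\pm1\}^n\times\{\pm1\}^n$. Then $\exp(\mathrm{PMI})$ has rank at most $n^2$, and $I$ tends to a positive constant. Every Gaussian similarity \eqref{eq:kme} with $\lambda\ge1$ has $-L_S\le C_0(\lambda+\log n)^2/n$. In contrast, one point with the kernel $\frac12(\ip{u,v}^2+n^{-2})$ attains excess loss at most $1/n$.
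\end{proposition}

\section{Related Work}

\paragraph{Expressivity of contrastive models.}
The closest work is \citet{yoshida}, which builds on \citet{uesaka}. These papers and \citet{stuart} prove universal approximation. \citet{li} bound the error of inner-product scores by a spectral tail. Our results bound the optimal loss from both sides at a fixed bandwidth.

\paragraph{Multi-vector retrieval.}
\citet{jayaram} and \citet{agarwal} prove dimension lower bounds for single vectors that approximate, or preserve the ranking of, a multi-vector score. Proposition~\ref{prop:clip} is a simpler statement about the contrastive loss, proved with standard variance and VC bounds. Our converse differs in that it limits the multi-vector model itself.

\paragraph{Common information and measure decomposition.}
\citet{braun} relate common information to amortized nonnegative rank. The coding arguments in Lemma~\ref{lem:letter} are standard \citep{wyner,elgamal}, and the proof of Theorem~\ref{thm:gap} adapts the known computation for Gaussian pairs \citep{xu}. \citet{eldan2} and \citet{elalaoui} use Gaussian observations to split a measure into weakly correlated pieces at a small information cost. Theorem~\ref{thm:latent} follows that approach and stops the observation once the loss of the given model is matched.

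\section{Conclusion}

With unrestricted point sets and enough dimensions, the optimal population loss of Gaussian KME-CLIP is bracketed by latent class models with about $e^{\lambda}$ and $e^{1.21\lambda}$ classes. We have not determined the best exponent within $[1.108,1.208]$. The general upper bound may also use exponentially many points in $\lambda$. The trade-off at small point-set sizes, and the effects of finite batches and of training, are not addressed here.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2026)]{agarwal} M.~Agarwal, V.~Agrawal, S.~Basu, A.~Garg, K.~Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
\bibitem[Andoni and Razenshteyn(2015)]{andoni} A.~Andoni, I.~Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. \emph{STOC}, 2015.
\bibitem[Braun et~al.(2017)]{braun} G.~Braun, R.~Jain, T.~Lee, S.~Pokutta. Information-theoretic approximations of the nonnegative rank. \emph{Comput. Complexity}, 2017.
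\bibitem[Charikar et~al.(2020)]{charikar} M.~Charikar, M.~Kapralov, N.~Nouri, P.~Siminelakis. Kernel density estimation through density constrained near neighbor search. \emph{FOCS}, 2020.
\bibitem[Choromanski et~al.(2021)]{performer} K.~Choromanski et~al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem[El~Alaoui and Montanari(2022)]{elalaoui} A.~El~Alaoui, A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem[El~Gamal and Kim(2011)]{elgamal} A.~El~Gamal, Y.-H.~Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Eldan(2020)]{eldan2} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
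\bibitem[Guo et~al.(2005)]{guo} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem[Jayaram(2026)]{jayaram} R.~Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
\bibitem[Lee and Vempala(2017)]{leevempala} Y.~T.~Lee, S.~Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. \emph{FOCS}, 2017.
\bibitem[Li et~al.(2026)]{li} Y.~Li, Z.~Zhang, Y.~Ying, D.-X.~Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
\bibitem[Likhosherstov et~al.(2022)]{chefs} V.~Likhosherstov et~al. Chefs' random tables: non-trigonometric random features. arXiv:2205.15317, 2022.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Radford et~al.(2021)]{radford} A.~Radford et~al. Learning transferable visual models from natural language supervision. \emph{ICML}, 2021.
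\bibitem[Stuart and Wolf(2026)]{stuart} A.~Stuart, F.~Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
\bibitem[Sula and Gastpar(2019)]{sula} E.~Sula, M.~Gastpar. On Wyner's common information in the Gaussian case. arXiv:1912.07083, 2019.
\bibitem[Uesaka et~al.(2025)]{uesaka} T.~Uesaka et~al. Weighted point set embedding for multimodal contrastive learning toward optimal similarity metric. \emph{ICLR}, 2025.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wyner(1975)]{wyner} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem[Xu et~al.(2016)]{xu} G.~Xu, W.~Liu, B.~Chen. A lossy source coding interpretation of Wyner's common information. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem[Yoshida et~al.(2026)]{yoshida} N.~Yoshida, S.~Hayakawa, Y.~Takida, T.~Uesaka, H.~Wakaki, Y.~Mitsufuji. Theoretical refinement of CLIP by utilizing linear structure of optimal similarity. \emph{TMLR}, 2026. arXiv:2510.15508.
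\end{thebibliography}

\appendix

\section{Proof of auxiliary results}

\subsection{Elementary facts}\label{app:aux}

We use two consequences of the chain rule. First, if $A$ and $B$ are conditionally independent given $Z$ under a law $Q$, then
\begin{equation}\label{eq:ci}
I_P(A;B|Z)\le D(P\|Q).
\end{equation}
Second, when the terms are finite,
\begin{equation}\label{eq:chain}
I(A;B)-I(A;B|Z)=I(A;Z)+I(B;Z)-I(A,B;Z)=I(A,B;Z)-I(A;Z|B)-I(B;Z|A).
\end{equation}

\paragraph{Proof of \eqref{eq:delta}.}
Given a mixture $q$, draw $Z$ from its class posterior $q(z|X,Y)$. Then \eqref{eq:ci} gives $I(X;Y|Z)\le D(p\|q)$. Given $Z$, let $q=\sum_zp(z)\,p_{X|z}\otimes p_{Y|z}$. Data processing gives $D(p\|q)\le I(X;Y|Z)$.

\paragraph{Proof of \eqref{eq:kbar}.}
Let $t$ be the inner product of two independent uniform unit vectors. It is symmetric, and $\E t^{2j}\le(2j-1)!!/d^j$. Hence $\E e^{\lambda t}\le e^{\lambda^2/(2d)}$. For $d\ge3$, the density of $t$ is at most $\sqrt d\,(2(1-t))^{(d-3)/2}$. Integrating against $e^{-\lambda(1-t)}$ over $t\le1$, and using $\int_0^\infty s^{x-1}e^{-s}\dd s\le x^x$ for $x\ge1$, gives the second bound.

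\subsection{A normal form}

The next lemma treats the choice of a point as part of the data. It also removes the effect of a modality gap by a translation.

\begin{lemma}\label{lem:normal}
Let $S$ be a similarity \eqref{eq:kme}. One can extend $p$ to a law $\tilde p$ of $\tX=(X,i)$ and $\tY=(Y,j)$, where $i,j$ are random indices, so that the following holds. There are functions $U(\tX),V(\tY)\in\R^d$, probability measures $\alpha,\beta$ and a number $\Lambda\le\lambda$ such that
\[
\tilde q:=e^{\Lambda}\,k_1(U,V)\,(\alpha\otimes\beta)
\]
is a probability measure and $D_*:=D(\tilde p\|\tilde q)\le L_S+I$. Moreover, $|U|,|V|\le2\sqrt\lambda$, and $U+V$ lies in a fixed ball of radius $2\sqrt\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:excess}, one of the laws $e^{S-a}p_0$ and $e^{S-b}p_0$, call it $q$, has $D(p\|q)\le L_S+I$. Put $u=\sqrt\lambda f_i(x)$ and $V=\sqrt\lambda g_j(y)$. Absorbing the normalizer into the weights, $q$ is the $(x,y)$-marginal of a probability measure
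\[
\tilde q=e^{\ip{u,V}}(\alpha_0\otimes\beta_0)
\]
on pairs $((x,i),(y,j))$. The measures $\alpha_0,\beta_0$ are finite because the kernel is bounded below. Define $\tilde p$ by drawing $(i,j)$ from $\tilde q(\cdot|X,Y)$. Then $D(\tilde p\|\tilde q)=D(p\|q)$.

Let $\Psi(\theta)=\log\int e^{\ip{\theta,V}}\dd\beta_0$, and let $w$ minimize $\Psi(\theta)+|\theta|^2/2$. Then $\nabla\Psi(w)=-w$, so $|w|\le\sqrt\lambda$. By convexity, $\Psi(u)\ge\Psi(w)-\ip{w,u-w}$. Exponentiating and integrating against $\alpha_0$ gives
\[
1\ge e^{|w|^2}\iint e^{\ip{w,V-u}}\dd\alpha_0\dd\beta_0 .
\]
Set $U=u-w$. Since $\frac12|U-V|^2=\lambda-\ip{u,V}+\ip{w,V-u}+\frac12|w|^2$, we have
\[
k_1(U,V)^{-1}\,\tilde q=e^{\lambda+|w|^2/2}\,e^{\ip{w,V-u}}(\alpha_0\otimes\beta_0).
\]
This is a product measure of mass at most $e^{\lambda-|w|^2/2}$. Write it as $e^\Lambda\alpha\otimes\beta$. The norm bounds are immediate.
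\end{proof}

The lemma implies
\begin{equation}\label{eq:J0}
I\le I(\tX;\tY)\le D(\tilde p\|\alpha\otimes\beta)\le D_*+\lambda-\tfrac12\E_{\tilde p}|U-V|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:features}}\label{app:features}

\begin{proof}
\emph{The center.} Let $c(t,\theta)$ be the barycenter of the probability measure proportional to $e^{\ip{\theta,u}-t|u|^2}\alpha(\mathrm du)$. It lies in $\mathbb B$. It is Lipschitz in $\theta$, because its Jacobian is a covariance matrix of a law on $\mathbb B$. Hence
\[
\mathrm d\theta_t=\sqrt2\dd B_t+2c(t,\theta_t)\dd t,\qquad\theta_0=0,
\]
has a unique strong solution. Use $c_t=c(t,\theta_t)$ in \eqref{eq:chi} and \eqref{eq:phi}.

Expanding \eqref{eq:phi} shows that $\phi_t(u)$ equals $e^{\ip{\theta_t,u}-t|u|^2}$ times a factor independent of $u$. Thus $\int(u-c_t)\phi_t(u)\,\alpha(\mathrm du)=0$. It\^o's formula gives $\mathrm d\phi_t(u)=\sqrt2\,\phi_t(u)\ip{u-c_t,\mathrm dB_t}$, and $u-c_t$ is bounded. By the stochastic Fubini theorem and the martingale property,
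\begin{equation}\label{eq:one}
\int\phi_t\dd\alpha=1\ \text{ almost surely},\qquad\E\phi_t(v)=1\ \text{ for every }v\in\mathbb B.
\end{equation}

\emph{One path.} Let $n_0=\lceil64\lambda\rceil$ and define
\[
\Phi(u,v)=\chi(u)\chi(v)+\frac{\delta e^{-\lambda}}{n_0}\sum_{j=1}^{n_0}\phi_{j/n_0}(u)\,\phi_{j/n_0}(v).
\]
Fix $u,v\in\mathbb B$ and put
\[
h_t=u+v-2c_t,\qquad M_t=\int_0^t\ip{h_s,\mathrm dB_s},\qquad Q_t=\int_0^t|h_s|^2\dd s .
\]
Then $|h_t|^2\le64\lambda$, so $\Pi_t=e^{M_t-Q_t/2}$ is a martingale of mean one. The identity $|u-c_t|^2+|v-c_t|^2=\frac12|h_t|^2+\frac12|u-v|^2$ gives
\begin{equation}\label{eq:products}
\chi(u)\chi(v)=k_1(u,v)\,\Pi_1,\qquad\phi_t(u)\phi_t(v)=k_1(u,v)^t\,\Pi_t\,e^{(\sqrt2-1)M_t}.
\end{equation}
By \eqref{eq:one} and the first identity, $\Phi$ satisfies \eqref{eq:mass}.

\emph{A bounded minorant.} Let
\[
s=\sqrt{128\lambda\log(2/\delta)},\qquad r=s+(\sqrt2+1)\bigl(\lambda+\log(n_0/\delta)\bigr).
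\]
Let $t_*$ be the first grid time $j/n_0$ with $Q_{j/n_0}\ge r$, and let $t_*=1$ if there is none. This is a stopping time. Since $Q$ grows by at most one between grid times, $Q_{t_*}\le r+1$. Define
\[
\xi=\Pi_{t_*}\,\mathbf 1\{|M_{t_*}-Q_{t_*}|\le s\}.
\]
Then $0\le\xi\le e^{s+(r+1)/2}$.

Under $\PP'=\Pi_1\PP$, Girsanov's theorem makes $M-Q$ a continuous martingale with quadratic variation at most $64\lambda$. Optional stopping and the exponential martingale inequality give
\[
1\ge\E\xi=\PP'(|M_{t_*}-Q_{t_*}|\le s)\ge1-2e^{-s^2/(128\lambda)}=1-\delta .
\]

We claim that $\Phi(u,v)\ge k_1(u,v)\,\xi$. Assume $\xi>0$. If $Q_{t_*}<r$, then $t_*=1$, and the term $\chi(u)\chi(v)$ suffices by \eqref{eq:products}. Otherwise $M_{t_*}\ge r-s$, so
\[
e^{(\sqrt2-1)M_{t_*}}\ge n_0e^\lambda/\delta .
\]
Since $k_1^{t_*}\ge k_1$, the term of $\Phi$ with $j/n_0=t_*$ suffices, again by \eqref{eq:products}.

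\emph{Averaging.} Let $\hat k$ be the average of $n_1=\lceil\delta^{-3}e^{s+(r+1)/2}\rceil$ independent copies of $\Phi$. It satisfies \eqref{eq:mass} and has $N=n_1(n_0+1)$ features. The corresponding average of the variables $\xi$ has mean at least $1-\delta$ and variance at most $e^{s+(r+1)/2}/n_1\le\delta^3$. Chebyshev's inequality gives \eqref{eq:cover}. Finally, $r/2=s/2+\kappa(\lambda+\log(n_0/\delta))$, which gives the bound on $N$.
\end{proof}

\subsection{I.i.d.\ sources}

\begin{lemma}\label{lem:letter}
Let $p$ have finite alphabets, and let $\Delta_n$ denote $\Delta$ for $p^{\otimes n}$.
\begin{enumerate}
\item[(i)] For any $Z$ jointly distributed with $(X^n,Y^n)$, there is $Z'$ with $nI(X,Y;Z')=I(X^n,Y^n;Z)$ and $nI(X;Y|Z')\le I(X^n;Y^n|Z)$.
\item[(ii)] For $R>0$, $\ \limsup_n\Delta_n(e^{nR})/n\le\Gamma(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Z_i=(Z,X^{i-1},Y^{i-1})$. The chain rule gives
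\[
\sum_iI(X_i,Y_i;Z_i)=I(X^n,Y^n;Z),\qquad\sum_iI(X_i;Y_i|Z_i)\le I(X^n;Y^n|Z).
\]
Take $(X,Y,Z')=(X_i,Y_i,(i,Z_i))$ for an independent uniform $i$.

(ii) Fix a finite-valued $Z$ with $R_0:=I(X,Y;Z)<R$, and let $0<\eta<R-R_0$. By the covering lemma \citep[Lemma~3.3]{elgamal}, for a small enough typicality parameter there is a codebook of at most $e^{n(R_0+\eta)}$ words $z^n$ such that $(X^n,Y^n)$ is jointly typical with some word with probability tending to one. Let $J$ be the index of the first such word, or $1$ if there is none. Counting conditionally typical sequences gives, for large $n$,
\[
H(X^n|J)\le n(H(X|Z)+\eta),\qquad H(Y^n|J)\le n(H(Y|Z)+\eta).
\]
Also, $H(X^n,Y^n|J)\ge nH(X,Y)-H(J)\ge n(H(X,Y|Z)-\eta)$. Hence $I(X^n;Y^n|J)\le n(I(X;Y|Z)+3\eta)$. Let $\eta\to0$ and use the continuity of $\Gamma$.
\end{proof}

\section{Proof of results in Section~\ref{sec:theory}}\label{app:proofs}

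\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $Z$ take at most $N$ values, with probabilities $\pi_z>0$. The densities $a_z=\mathrm dp_{X|z}/\mathrm dp_X$ and $b_z=\mathrm dp_{Y|z}/\mathrm dp_Y$ are bounded by $1/\pi_z$. Since $(\sum_z\sqrt{\pi_z})^2\le N$, independent uniform unit vectors $e_z$ satisfy
\[
\sum_{z,z'}\sqrt{\pi_z\pi_{z'}}\,k_\sigma(e_z,e_{z'})\le1+N\bar k
\]
in expectation. Fix vectors for which this holds.

Use these points for both modalities, with weights $\sqrt{\pi_z}(a_z(x)+\eta)$ and $\sqrt{\pi_z}(b_z(y)+\eta)$, where $\eta>0$. The similarity $S$ is bounded, and
\[
e^S\ge\sum_z\pi_za_zb_z,\qquad\E_{p_0}e^S\le(1+\eta)^2(1+N\bar k).
\]
By \eqref{eq:dv} and the proof of \eqref{eq:delta},
\[
L_S+I\le I(X;Y|Z)+\log(1+N\bar k)+2\log(1+\eta).
\]
Let $\eta\to0$ and take the infimum over $Z$.

(b) Let $S$ be a similarity \eqref{eq:kme} with finite loss, and take the normal form of Lemma~\ref{lem:normal}. Apply Proposition~\ref{prop:features} to the law of $U$ under $\alpha$, with $\delta=\epsilon^2/(100\lambda)$. The random measure
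\[
\hat q=e^\Lambda\bigl(\hat k(U,V)+\delta e^{-\lambda}\bigr)(\alpha\otimes\beta)
\]
is a sum of at most $N_+$ finite product measures, if $C_0$ is large enough. By \eqref{eq:mass} and $\Lambda\le\lambda$, its mass $|\hat q|$ has expectation at most $1+2\delta$.

The density $\mathrm d\hat q/\mathrm d\tilde q=(\hat k+\delta e^{-\lambda})/k_1$ is always at least $\delta e^{-\lambda}$. At each fixed point it is at least $1-2\delta$ with probability at least $1-\delta$, by \eqref{eq:cover}. Fubini's theorem and Jensen's inequality give
\[
\E\,D\Bigl(\tilde p\,\Big\|\,\frac{\hat q}{|\hat q|}\Bigr)\le D_*+\log\frac{1+2\delta}{1-2\delta}+\delta\Bigl(\lambda+\log\frac1\delta\Bigr)\le D_*+6\delta+\delta\lambda+\sqrt\delta\le D_*+\epsilon .
\]
Fix a realization that meets this bound and sum out the indices $i,j$. Each component remains a product, and the divergence does not increase. Hence $\Delta(N_+)\le L_S+I+\epsilon$.

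For the last assertion, $d\ge\lambda^2$ gives $\bar k\le2e^{-\lambda}$ by \eqref{eq:kbar}. Apply (a) with $N=\lfloor\epsilon e^\lambda/2\rfloor$, or use a constant similarity if this number is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:latent}}

\begin{proof}
Work under the law $\tilde p$ of Lemma~\ref{lem:normal}. If $I(\tX;\tY)\le D_*$, take $Z$ constant. Otherwise let $W=U+V$ and $Z_t=tW+B_t$, where $B$ is an independent Brownian motion. Put
\[
J(t)=I(\tX;\tY|Z_t),\qquad R(t)=I(\tX,\tY;Z_t),\qquad T(t)=I(\tY;Z_t|\tX)+I(\tX;Z_t|\tY).
\]
By \eqref{eq:chain}, $J(0)-J(t)=R(t)-T(t)$.

Let $m_s=\E[W|Z_s]$. The I-MMSE formula \citep{guo} states that
\[
R(t)=\tfrac12\int_0^t\E|W-m_s|^2\dd s .
\]
The two terms of $T(t)$ have the same form, with $m_s$ replaced by $\E[W|\tX,Z_s]$ and $\E[W|\tY,Z_s]$. In particular, $J$ is continuous.

Put $\theta=1/\sqrt2$. We bound these two minimum mean-square errors with the estimators $(1-\theta)m_s+2\theta U$ and $(1-\theta)m_s+2\theta V$. Their errors are $(1-\theta)(W-m_s)\pm\theta(V-U)$. By the parallelogram law,
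\[
T(t)\le(3-2\sqrt2)R(t)+\tfrac t2\E|U-V|^2 .
\]
Since $1-(3-2\sqrt2)=1/\kappa$, inequality \eqref{eq:J0} gives, for $t\le1$,
\begin{equation}\label{eq:budget}
R(t)/\kappa\le J(0)-J(t)+\tfrac12\E|U-V|^2\le\lambda+D_*-J(t).
\end{equation}

Now attach the same channel to $\tilde q$. The identity
\[
\tfrac12|U-V|^2+\tfrac12|z-U-V|^2=|U-z/2|^2+|V-z/2|^2
\]
shows that $\tX$ and $\tY$ are conditionally independent given $Z_1$ under that law. By \eqref{eq:ci}, $J(1)\le D_*<J(0)$. Choose $t\in(0,1]$ with $J(t)=D_*$, and let $Z=Z_t$.

Then $I(X;Y|Z)\le D_*$, and $I(X,Y;Z)\le R(t)\le\kappa\lambda$ by \eqref{eq:budget}. The total variance of $W$ is at most $4\lambda$, so the Gaussian capacity bound gives $R(t)\le\frac d2\log(1+4\lambda/d)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:wyner}}

\begin{proof}
In both cases, \eqref{eq:kbar} gives $\bar k\le e^{-nR+o(n)}$. For (b), note that the assumptions force $d_n=o(n)$. Apply Theorem~\ref{thm:main}(a) with $N=\lfloor e^{nR'}\rfloor$ and $0<R'<R$, then use Lemma~\ref{lem:letter}(ii) and let $R'\to R$. This proves the upper bounds.

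Theorem~\ref{thm:latent} provides a latent variable with information at most $\kappa nR$ in case (a), and at most $nR+o(n)$ in case (b). Lemma~\ref{lem:letter}(i) and the continuity of $\Gamma$ give the lower bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $\omega$ be uniform on the unit sphere of $\R^n$. Let $(A,B)$ have density $e^{\lambda\ip{a,b}}/z_n$ with respect to $\omega\otimes\omega$, so both marginals are $\omega$. Under $\omega\otimes\omega$, the inner product has density proportional to $(1-t^2)^{(n-3)/2}$. The function $\frac23t+\frac12\log(1-t^2)$ has its unique maximum at $t=1/2$. Laplace's method gives
\[
\E\ip{A,B}\to\tfrac12,\qquad\tfrac1n\log z_n\to\tfrac13-\tfrac12\log\tfrac43,\qquad\tfrac1nI(A;B)\to\tfrac12\log\tfrac43 .
\]
Let $Q$ be an independent uniform label with $L=\lfloor z_n/n\rfloor$ values. Set $X=(Q,A)$ and $Y=(Q,B)$, so that $I=\log L+I(A;B)$.

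Use the CLIP embeddings $e_Q\otimes A$ and $e_Q\otimes B$, where the $e_Q$ are orthonormal. Then $\E_pS=I(A;B)+\log z_n$ and $\E_{p_0}e^S\le1+z_n/L$. By \eqref{eq:dv}, the excess loss is at most $\log(1+L/z_n)\le1/n$.

Now let $I(X;Y|Z)\le\epsilon_0$. We may assume $I(X,Y;Z)<\infty$. Put $Z'=(Z,Q)$. Since $I(X;Y|Z)=H(Q|Z)+I(A;B|Z')$, both terms are at most $\epsilon_0$. By the independence of $Q$ and \eqref{eq:chain},
\begin{equation}\label{eq:gap}
I(X,Y;Z)=I(Q;Z)+I(A,B;Z')\ge\log L-\epsilon_0+I(A;Z')+I(B;Z')-I(A;B).
\end{equation}
Let $\hat A=\E[A|Z']$ and $\hat B=\E[B|Z']$. Pinsker's inequality gives
\[
\tfrac12\E\bigl(|\hat A|^2+|\hat B|^2\bigr)\ge\E\ip{\hat A,\hat B}\ge\E\ip{A,B}-\sqrt{2\epsilon_0}.
\]

Consider any law $\mu$ on the sphere with mean $m$. Multiply a sample by an independent radius $\rho$ distributed as the norm of a standard Gaussian vector. The result has second moment $n$ and mean $(\E\rho)m$, and its divergence from the standard Gaussian is $D(\mu\|\omega)$. The Gaussian maximum-entropy bound therefore gives
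\[
D(\mu\|\omega)\ge-\tfrac n2\log(1-\gamma_n|m|^2),\qquad\gamma_n=(\E\rho)^2/n\to1 .
\]
Apply this to the conditional laws of $A$ and $B$ given $Z'$. By convexity,
\[
I(A;Z')+I(B;Z')\ge-n\log\bigl(\tfrac12+\sqrt{2\epsilon_0}\bigr)-o(n).
\]
Substituting into \eqref{eq:gap} gives, uniformly in $Z$,
\[
\frac{I(X,Y;Z)}\lambda\ge\frac32\Bigl(\frac13-\log\frac43-\log\bigl(\tfrac12+\sqrt{2\epsilon_0}\bigr)\Bigr)-o(1).
\]
As $\epsilon_0\to0$, the constant tends to $\frac12+\frac32\log\frac32>1.108$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clip}}

\begin{proof}
Let $c(x,y)=\#\{(i,j):x_i=y_j\}$. The marginals are uniform and $\exp(\mathrm{PMI})=Nc/(m_Xm_Y)$. Since $c\ge1$ under $p$, the bound on $I$ follows.

(a) Choose unit vectors $e_z$ with $\sum_{z,z'}k_\sigma(e_z,e_{z'})\le N(1+N\bar k)$. Use the points $e_{x_i}$ and $e_{y_j}$ with unit weights. Then $e^S\ge c$ and $\E_{p_0}e^S\le m_Xm_Y(1+N\bar k)/N$. Apply \eqref{eq:dv}.

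(b) Put $g_i(z)=\E[g(X)|X_i=z]-\E g$. The variables $g_i(X_i)$ are mutually orthogonal projections of $g(X)$, so $\sum_i\|g_i\|_{L^2}^2\le\|g\|_{L^2}^2$. Hence $\E[g|Z]-\E g=m_X^{-1}\sum_ig_i(Z)$ has norm at most $\|g\|_{L^2}/\sqrt{m_X}$. The same holds for $h$. By Jensen's inequality and conditional independence,
\[
-L_S\le\E_pS-\E_{p_0}S=\E\ip{\E[g|Z]-\E g,\ \E[h|Z]-\E h}.
\]
Cauchy--Schwarz finishes this part.

(c) We have $-L_S=\frac12G(S-a)+\frac12G(S-b)$, so it suffices to bound $G(S')$ for $S'$ of rank at most $d+1$. Put $\bar S(x,z)=\E[S'(x,Y)|Z=z]$ and
\[
F_x(z)=\bar S(x,z)-\log\Bigl(\frac1N\sum_{z'}e^{\bar S(x,z')}\Bigr).
\]
The position of $Z$ in $X$ is independent of $X$. Jensen's inequality therefore gives
\[
G(S')\le\E F_X(Z)=\E\,\frac1{m_X}\sum_iF_X(X_i).
\]
Let $\tilde F_x=\max\{F_x,-\log N\}$. Since $e^{F_x}$ has uniform mean one, $|\tilde F_x|\le\log N$, and the uniform mean of $\tilde F_x$ is at most $\log(1+1/N)$.

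All the $F_x$ lie in one linear space of dimension at most $d+2$ that contains the constants. Their superlevel sets thus have VC dimension at most $d+2$. For such a class, the expected largest deviation between the empirical measure of $m_X$ i.i.d.\ samples and the true measure is $O(\sqrt{d/m_X})$ \citep[Theorem~8.3.23]{vershynin}. Integrating over the levels in $[-\log N,\log N]$ gives $G(S')\le1/N+O(\sqrt{d/m_X}\,\log N)$. The first term is absorbed because $N\ge m_X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cp}}

\begin{proof}
To \emph{erase} a variable $Z$ means to replace it by a new symbol on an independent event. As the erasure probability goes from $0$ to $1$, $I(X;Y|Z)$ moves linearly to $I(X;Y)$. Meanwhile $I(X,Y;Z)$, $I(X;Z|Y)$ and $I(Y;Z|X)$ decrease linearly to zero.

\emph{Lower bound.} As in the first paragraph of the proof of Lemma~\ref{lem:normal}, a similarity on blocks gives laws $\tilde p$ and $\tilde q=e^\Lambda k(U,V)(\alpha\otimes\beta)$ whose divergence $D_*$ is at most its excess loss. Here $U,V$ are the selected points, and $\Lambda\le nR$ because $k\ge e^{-nR}$. With $A=-\E_{\tilde p}\log k(U,V)$, the argument for \eqref{eq:J0} gives
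\[
I(\tX;\tY)\le D_*+nR-A .
\]

Draw $Z$ with density $F_UF_V/k(U,V)$. By \eqref{eq:ci}, $I(\tX;\tY|Z)\le D_*$. Comparing this density with the sub-probability densities $F_U^2$ and $F_V^2$ gives
\[
T:=I(\tY;Z|\tX)+I(\tX;Z|\tY)\le\E\log\frac{(F_UF_V/k)^2}{F_U^2F_V^2}=2A .
\]
If $I(\tX;\tY)\le D_*$, replace $Z$ by a constant. Otherwise erase it until $I(\tX;\tY|Z)=D_*$. In the second case, \eqref{eq:chain} gives
\[
I(\tX;Z)+I(\tY;Z)=2\bigl(I(\tX;\tY)-D_*\bigr)+T\le2nR .
\]
In both cases, $I(X^n;Z)+I(Y^n;Z)\le2nR$ and $\varepsilon:=I(X^n;Y^n|Z)/n\le D_*/n$.

If $\varepsilon\ge I$, there is nothing to prove. Otherwise take $Z'$ from Lemma~\ref{lem:letter}(i) and erase it until $I(X;Y|Z')=\varepsilon$. By \eqref{eq:chain},
\[
I(X;Z')+I(Y;Z')\le\tfrac1nI(X^n,Y^n;Z)+I-\varepsilon\le2R .
\]
Hence $D_*/n$ is at least the stated minimum.

\emph{Upper bound.} By Carath\'eodory's theorem and compactness, a finite-valued $Z$ attains the minimum. Write $R_0=I(X,Y;Z)$, $R_X=I(X;Z)$ and $R_Y=I(Y;Z)$. For $\eta>0$, take a codebook of at most $e^{n(R_0+\eta)}$ words from the covering lemma, as in Lemma~\ref{lem:letter}(ii).

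A fixed word is jointly typical with $X^n$ with probability at most $e^{-n(R_X-\eta)}$. By Markov's inequality, with probability tending to one the list of such words has size at most $s_X=e^{n(R_0-R_X+3\eta)}$. Let $u(x^n)$ be the indicator vector of this list divided by $\sqrt{s_X}$, or zero if the list is longer. Define $s_Y$ and $v(y^n)$ in the same way.

Use one point per modality and the kernel $k(u,v)=\frac12\ip{u,v}+e^{-nR}$ on the nonnegative part of the unit ball. It is admissible for large $n$. The two lists intersect with probability tending to one, so
\[
\E_p\log k\ge-\tfrac12\log(s_Xs_Y)-o(n).
\]
Under $p_0$, the expected size of their intersection is at most $e^{n(R_0-R_X-R_Y+3\eta)}$. Thus $\E_{p_0}k\le2e^{-n(R_X+R_Y)/2}$. By \eqref{eq:dv} and \eqref{eq:chain},
\[
-L_S\ge n(R_X+R_Y-R_0-3\eta)-o(n)=n\bigl(I-I(X;Y|Z)-3\eta\bigr)-o(n).
\]
Let $\eta\to0$. The threshold follows from \eqref{eq:chain} with $I(X;Y|Z)=0$.
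\end{proof}

\subsection{Proof of Proposition~\ref{prop:square}}

\begin{proof}
The density is $1+\frac2n\sum_{i<j}x_ix_jy_iy_j$, which gives uniform marginals and the rank bound. By the central limit theorem and bounded fourth moments, $I\to\E[g^2\log g^2]>0$ for a standard Gaussian $g$. With the points $x/\sqrt n$ and $y/\sqrt n$, the quadratic kernel is proportional to $\exp(\mathrm{PMI})+1/n$. Its excess loss is at most $\log(1+1/n)$ by \eqref{eq:dv}.

For the Gaussian kernel, apply Theorem~\ref{thm:main}(b) with $\epsilon=1/n$. It suffices to bound $\E_p\log K$, where $K=\sum_{z\le N}\pi_za_z(x)b_z(y)$ is a mixture of product densities and $\log N=O(\lambda+\log n)$.

Put $M=Nn^2$, and obtain $K'$ by truncating every $a_z$ and $b_z$ at $M$. Markov's inequality gives $\eta:=p(K\ne K')\le2/n^2$. If $0\le f\le M$ and $\E f\le1$, hypercontractivity \citep[Chapter~9]{odonnell} bounds the degree-two Fourier part of $f$ by
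\[
\theta\|f^{=2}\|_2\le\|f\|_{1+\theta}\le M^\theta\qquad(0<\theta\le1).
\]
Taking $\theta=1/\log M$ gives $\E_pK'\le1+2e^2\log^2(M)/n$.

On $\{K=K'\}$ use $\log K\le K'-1$. On the complement use Jensen's inequality and $\E_pK\le n$. Together these give
\[
\E_p\log K\le\frac{2e^2\log^2M}n+\eta+\eta\log\frac n\eta=O\Bigl(\frac{(\lambda+\log n)^2}n\Bigr).\qedhere
\]
\end{proof}

\end{document}
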